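# Merging Multiplex Networks with Mismatched Degrees: Slowdown, Local Optima, and Hardness of Optimal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shiu and Naghizadeh showed that merging two network layers with equal weighted degrees never gives slower consensus than the slower layer. We determine what survives when the degrees differ. For weighted, undirected, primitive layers whose degree ratios vary across agents by a factor of at most $\kappa$, we find the exact worst-case convergence rate of the merged network. We then study the choice of merging weights, a convex problem when $\kappa=1$. Every local optimum has a spectral gap within a factor $(1+\kappa)^2/(4\kappa)$ of the best one, and this constant is sharp. With two layers, the weights that meet a given rate form at most two intervals, yet the number of local optima can grow linearly with the number of agents. When the number of layers is unrestricted, any fixed $\kappa>1$ allows the set of optimal weights to be homeomorphic to any nonempty compact semialgebraic set. Deciding whether a rate is achievable is then $\exists\mathbb R$-complete.

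## I. Introduction

People who follow several platforms at once average opinions over a mixture of networks. How quickly they agree depends on each platform and on the share of attention it receives. A designer may be unable to rewire any platform but still able to influence these shares. It is then important to know how much a poor mixture can cost and how difficult a good one is to find.

Shiu and Naghizadeh [1] capture this setting with the *merged layers* model, in which agents play a coordination game on a convex combination of the layers' weight matrices. The convergence rate is the second largest eigenvalue modulus (SLEM) of the merged transition matrix. If every agent has the same weighted degree in both layers, the merged SLEM is at most the larger of the layers' SLEMs [1, Prop. III.3]. A six-agent example with unequal degrees exceeds this bound by about $0.009$, and the authors propose degree alignment as a guideline for network design.

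Since real layers are never exactly aligned, we ask how far this guarantee and this guideline extend. The difficulty is that the stationary distribution now moves with the merging weights. This adds a quadratic term of rank one to an otherwise linear matrix inequality. We use that structure to obtain three sets of results: (i) the exact worst-case slowdown; (ii) the exact worst-case loss at a locally optimal choice of weights; and (iii) a complete description of the possible sets of weights that meet a target rate, with its geometric and computational consequences.

*a) The Main Takeaways:* The guarantee on the rate degrades gradually. With mismatch $\kappa$, merging two equally fast layers can divide the spectral gap by $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, and by no more. Tuning the weights locally can lose a larger factor, up to $(1+\kappa)^2/(4\kappa)$.

Convexity of the design problem, in contrast, is lost under arbitrarily small mismatch. Two layers retain part of it: the weights that meet a target form at most two intervals, whatever the size of the network. No such bound holds for three layers. With many layers, finding the best weights is as hard as solving general systems of real polynomial equations.

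*b) Related Work:* Our results connect to two lines of research: (i) spectral gaps of mixtures, and (ii) optimization of averaging weights.

Splitting a variance into parts within and between components is a standard way to bound the gap of a mixture [2], [3]. The closest result is that of Schlichting [4], who bounds the Poincaré constant of a two-component mixture on $\mathbb R^n$ using $\chi^2$-divergences, and identifies a regime with no loss. His argument carries over to graphs, and the inequality in our Proposition III.1 should be viewed as a worst-case form of it. What we add there is the closed form in $\kappa$ and layers that attain it. Our reduction from many layers to two follows an argument used for channels by Ordentlich and Polyanskiy [5].

For a prescribed stationary distribution, minimizing the SLEM is a semidefinite program [6], which covers aligned layers. Ebrahimi and Franceschetti [7] optimize attention across layers for a different objective, the distortion of the consensus by strategic agents. We know of no earlier counterpart to the results of Section IV. The hardness proof uses the standard lifting $X=xx^T$ of quadratic equations [8].

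## II. Preliminaries: Merged Layers

*a) The model:* There are $m\ge2$ layers on $N$ agents. Layer $\ell$ has a symmetric nonnegative weight matrix $W_\ell$ with zero diagonal, and its transition matrix $A_\ell$ is primitive. We scale each $W_\ell$ so that its entries sum to one, which only reparametrizes the merging weights. The degree vector $\pi_\ell=W_\ell\mathbf 1$ is then the stationary distribution of $A_\ell$.

For $\alpha$ in the closed probability simplex $\Delta_m$, put
$$W_\alpha=\sum_\ell\alpha_\ell W_\ell,\qquad \pi_\alpha=\sum_\ell\alpha_\ell\pi_\ell,\qquad C_\alpha=\operatorname{diag}(\pi_\alpha)^{-1}W_\alpha .$$
Opinions follow $\mathbf x(t+1)=C_\alpha\mathbf x(t)$. The case $m=2$ is the model of [1]; there we write $\alpha\in[0,1]$ for $(\alpha,1-\alpha)$. Numerical subscripts on $W$, $\pi$ and the forms below always refer to layers.

*b) Analyzing convergence:* The SLEM is $\rho_2=\max\{\lambda_2,-\lambda_N\}$, and the *gap* is $g(\alpha)=1-\rho_2(C_\alpha)$. An undirected layer with positive degrees is primitive exactly when its SLEM is below one. Weights are *optimal* if they maximize $g$.

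For $f\in\mathbb R^N$, let $\pi_\alpha(f)$ and $\operatorname{Var}_\alpha(f)$ be its mean and variance under $\pi_\alpha$. Define
$$\mathcal E_\alpha(f)=f^T(\operatorname{diag}\pi_\alpha-W_\alpha)f,\qquad \mathcal F_\alpha(f)=f^T(\operatorname{diag}\pi_\alpha+W_\alpha)f .$$
By the Courant–Fischer theorem, $g(\alpha)\ge\gamma$ if and only if
$$\mathcal E_\alpha(f)\ge\gamma\operatorname{Var}_\alpha(f)\quad\text{and}\quad \mathcal F_\alpha(f)\ge\gamma\,\pi_\alpha(f^2)\qquad\text{for all }f. \tag{1}$$
Similarly, $g(\alpha)>\gamma$ if and only if the first inequality is strict for nonconstant $f$ and the second is strict for nonzero $f$.

Only the variance in (1) is nonlinear in $\alpha$. For $m=2$,
$$\operatorname{Var}_\alpha(f)=\alpha\sigma_1^2+(1-\alpha)\sigma_2^2+\alpha(1-\alpha)\delta^2, \tag{2}$$
where $\sigma_\ell^2=\operatorname{Var}_\ell(f)$ and $\delta=\pi_1(f)-\pi_2(f)$.

*c) Degree mismatch:* Positive vectors $\pi,\pi'$ have *mismatch at most* $\kappa$ if
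$$\pi(i)\pi'(j)\le\kappa\,\pi(j)\pi'(i)\qquad\text{for all }i,j. \tag{3}$$
The layers have mismatch at most $\kappa$ if every pair $\pi_\ell,\pi_{\ell'}$ does. Since (3) is bilinear, it then holds for every pair $\pi_\alpha,\pi_\beta$. For two layers, the least such $\kappa$ is the product of degree ratios in [1, Prop. IV.3]. Throughout, we write
$$c=\frac{1+\kappa}{2\sqrt\kappa}.$$
The following lemma is a form of the Kantorovich inequality.

**Lemma II.1.** *Let $\pi,\pi'$ be probability vectors with mismatch at most $\kappa$. If $f$ has means $\mu,\mu'$ and standard deviations $\sigma,\sigma'$ under them, then*
$$\sigma^2+\sigma'^2+(\mu-\mu')^2\le2c\,\sigma\sigma' .$$
*In particular, $\pi'\big((f-\mu)^2\big)\le c^2\sigma'^2$.*

*d) Removing self-loops:* Our examples are easiest to describe with self-loops, which the model forbids. For $s\ge3$, let $P_s=(\mathbf 1\mathbf 1^T-I)/(s-1)$ be the walk on the complete graph with $s$ vertices. The *$s$-fold lift* replaces every $W_\ell$ by $W_\ell\otimes P_s/s$. The lifted layers have no loops and the same mismatch. Their merged matrix is $C_\alpha\otimes P_s$, whose SLEM is
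$$\max\{\rho_2(C_\alpha),\,1/(s-1)\}.$$

## III. Worst-Case Merged Layers Opinion Dynamics

We begin with the exact correction that the bound of [1] needs under mismatch. Write $x_+=\max\{x,0\}$. All proofs are in the Appendix.

**Proposition III.1.** *Let $0<b\le a<1$ and $\kappa>1$. Suppose that the layers have mismatch at most $\kappa$, that $\rho_2(A_1)\le a$, and that $\rho_2(A_\ell)\le b$ for $\ell\ge2$. Then, for every $\alpha\in\Delta_m$,*
$$\rho_2(C_\alpha)\le a+\frac{\big(c\sqrt{1-a}-\sqrt{1-b}\,\big)_+^2}{c^2-1}. \tag{4}$$
*For all such $a,b,\kappa$, equality is attained by two layers with SLEMs $a,b$ and mismatch $\kappa$. If the last term is positive, it is attained at some $\alpha\in(0,1)$.*

*Proof sketch.* For two layers, Lemma II.1 reduces (1) to a sum of two squares. Both squares vanish for a suitable network of two communities. A slowest mixture of many layers can always be chosen to use at most two of them.

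*Intuitive interpretation.* The conclusion of [1, Prop. III.3] remains guaranteed exactly when $1-b\ge c^2(1-a)$. Thus exact alignment is indispensable only when the layers are equally fast. In that case, (4) says that the gap can shrink by the factor $(1+c)/2$. For the parameters of [1, Example III.1], where $\kappa\approx23.8$, the largest possible excess over $a$ is about $0.10$.

**Example III.1.** Take two groups of $n\ge6$ agents. Both layers contain the same perfect matching between the groups, and layer $\ell$ also contains all edges inside group $\ell$. All edges have equal weight, so $\kappa=n^2$.

The nontrivial eigenvalues of each layer are $-1/n$ and the roots of $n\lambda^2+\lambda-1$. Each layer therefore has SLEM $O(n^{-1/2})$, whereas
$$\rho_2(C_{1/2})=1-\frac4{n+1}.$$
The merged gap is asymptotic to the smallest value that (4) allows.

## IV. Optimally Merged Layers Opinion Dynamics

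### A. Local Optima

For aligned layers, $g$ is concave and every local optimum is global. We next find the exact loss under mismatch.

**Proposition IV.1.** *If the layers have mismatch at most $\kappa$ and $\alpha^*$ is a local maximizer of $g$ on $\Delta_m$, then*
$$\max_{\alpha\in\Delta_m}g(\alpha)\le\frac{(1+\kappa)^2}{4\kappa}\,g(\alpha^*).$$
*For every $\kappa>1$ the constant is best possible, even for two layers on eight agents and $\alpha^*\in(0,1)$.*

*Proof sketch.* We measure disagreement from the consensus value at $\alpha^*$, which makes (1) linear in $\alpha$. This loses nothing at $\alpha^*$ and at most a factor $c^2$ elsewhere.

*Intuitive interpretation.* A much faster platform can look harmful at the margin. Giving it slightly more attention adds weight to a dissenting community before it adds enough links to that community. The resulting loss can be about $\kappa/4$, while the slowdown in Section III is at most about $\sqrt\kappa/4$.

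### B. Weights That Meet a Target Rate

A *fast set* is a set $\{\alpha\in\Delta_m:\rho_2(C_\alpha)\le\rho\}$ with $0<\rho<1$. Given symmetric $n\times n$ matrices $Q_1,\dots,Q_m$ and vectors $v_1,\dots,v_m\in\mathbb R^n$, define
$$H(\alpha)=\sum_\ell\alpha_\ell Q_\ell-v_\alpha v_\alpha^T,\qquad v_\alpha=\sum_\ell\alpha_\ell v_\ell, \tag{5}$$
and let $\Lambda(\alpha)$ be the largest eigenvalue of $H(\alpha)$.

**Proposition IV.2.**

*(i) Every fast set equals $\{\alpha:H(\alpha)\preceq0\}$ for some $H$ of the form (5). For aligned layers, one can take all $v_\ell=0$.*

*(ii) Conversely, fix such an $H$ and any $\kappa>1$. For all sufficiently small $\varepsilon>0$, there are $m$ layers on $3(n+1)$ agents, with mismatch at most $\kappa$, such that*
$$\operatorname{sign}\big(\rho_2(C_\alpha)-\tfrac34\big)=\operatorname{sign}\Lambda(\alpha)\qquad\text{for all }\alpha\in\Delta_m .$$
*They can be chosen so that, uniformly in $\alpha$,*
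$$\frac{4\big(\rho_2(C_\alpha)-\frac34\big)}{(n+1)\varepsilon^2}\longrightarrow\Lambda(\alpha)\qquad(\varepsilon\to0). \tag{6}$$
*If all $v_\ell=0$, these layers are aligned.*

*Intuitive interpretation.* Aligned layers produce exactly the sets defined by linear matrix inequalities. Mismatch adds one quadratic term of rank one. Every fast set that occurs under large mismatch also occurs under arbitrarily small mismatch.

### C. Two Layers

For two layers, the quadratic term can split a fast set only once.

**Proposition IV.3.** *For any two layers, with any mismatch, every fast set is a union of at most two intervals. In particular, the weights for which $\rho_2(C_\alpha)>\max\{\rho_2(A_1),\rho_2(A_2)\}$ form one interval, possibly empty.*

*Proof sketch.* Membership is decided by the sign of a rational function with nonnegative fourth derivative. Three intervals would give this function a negative fourth divided difference.

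Two intervals do occur, by the equality case of Proposition III.1. One might therefore expect at most two local optima. This is false, because different valleys can appear at different rates.

**Proposition IV.4.** *For every $\kappa>1$ and integer $r\ge1$, there are two layers on $3r+9$ agents, with mismatch at most $\kappa$, and points $0<x_1<y_1<x_2<\dots<y_r<x_{r+1}=1$ such that*
$$g(y_j)>\max\{g(x_j),g(x_{j+1})\},\qquad j=1,\dots,r .$$
*Hence each of the $r$ intervals $(x_j,x_{j+1})$ contains a local optimum.*

By Proposition IV.1, these optima necessarily have nearly equal gaps when $\kappa$ is close to one.

### D. Three or More Layers

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

**Proposition IV.5.** *Fix $\kappa>1$, and consider only layers with mismatch at most $\kappa$.*

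*(i) For every integer $r\ge1$, there are three layers on $3r+9$ agents with exactly $r+1$ optimal weight vectors.*

*(ii) Every nonempty compact semialgebraic set is homeomorphic to the set of optimal weights of some collection of layers.*

*(iii) Let the input consist of any number of layers with rational edge weights. Deciding whether $\min_\alpha\rho_2(C_\alpha)\le3/4$ is $\exists\mathbb R$-complete. For some constant $K=K(\kappa)$, computing this minimum within additive error $N^{-K}$ is NP-hard.*

*Proof sketch.* The quadratic term in (5) can impose $X\preceq xx^T$, and a linear matrix inequality imposes the reverse. Together they force $X=xx^T$, after which every quadratic equation in $x$ is linear in $(x,X)$.

*Intuitive interpretation.* Part (i) shows that Proposition IV.3 is specific to two layers. The optimal set is always nonempty, compact and semialgebraic, so part (ii) covers every topological type it could have. Part (iii) shows that, unless P = NP, no fixed tolerance on degree alignment permits efficient optimization to high accuracy.

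## V. Conclusion

We determined how far the merged layers guarantee of [1] extends beyond equal degrees. The worst slowdown and the worst local optimum are both governed by sharp constants that tend to one as the layers align. Convexity of the design problem fails under any positive mismatch. Two layers still satisfy a two-interval rule, while an unrestricted number of layers allows arbitrary topology and makes exact design $\exists\mathbb R$-complete.

Two questions remain open. We do not know whether two layers can have more than $O(N)$ separated local optima. We also do not know whether, under unbounded mismatch, the best gap can be approximated within a constant factor in polynomial time.

## VI. Appendix

### A. Proof of Lemma II.1

We may assume that $f$ is nonconstant. The matrices
$$M=\begin{pmatrix}1&\mu\\ \mu&\pi(f^2)\end{pmatrix},\qquad M'=\begin{pmatrix}1&\mu'\\ \mu'&\pi'(f^2)\end{pmatrix}$$
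are then positive definite. By (3), $t\pi\le\pi'\le\kappa t\pi$ for some $t>0$, so $tM\preceq M'\preceq\kappa tM$. The eigenvalues $x,y$ of $M^{-1}M'$ thus lie in $[t,\kappa t]$, which gives $x+y\le2c\sqrt{xy}$. The determinant and trace are
$$xy=\frac{\sigma'^2}{\sigma^2},\qquad x+y=\frac{\sigma^2+\sigma'^2+(\mu-\mu')^2}{\sigma^2}.$$
This proves the first claim. The second follows from
$$\sigma'^2+(\mu-\mu')^2\le2c\sigma\sigma'-\sigma^2\le c^2\sigma'^2.\qquad\blacksquare$$

### B. Proof of Proposition III.1

*Two layers.* Put $\gamma_1=1-a$ and $\gamma_2=1-b$. For the upper bound we may assume $\gamma_1\le\gamma_2\le c^2\gamma_1$. Indeed, lowering a larger $\gamma_2$ to $c^2\gamma_1$ weakens the hypothesis and leaves (4) unchanged. Define
$$p=\frac{c\sqrt{\gamma_1}-\sqrt{\gamma_2}}{\sqrt{c^2-1}},\qquad q=\frac{c\sqrt{\gamma_2}-\sqrt{\gamma_1}}{\sqrt{c^2-1}},\qquad \Gamma=\frac{2c\sqrt{\gamma_1\gamma_2}-\gamma_1-\gamma_2}{c^2-1}.$$
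Expanding gives
$$\Gamma=\gamma_1-p^2=\gamma_2-q^2,\qquad pq=c\Gamma-\sqrt{\gamma_1\gamma_2}.$$
Also $\Gamma>0$, since $p^2\le\gamma_1(c-1)/(c+1)$. Inequality (4) is the assertion $g(\alpha)\ge\Gamma$.

The second condition in (1) holds for each layer with $\gamma=\Gamma$, hence for every $\alpha$. For the first, use $\mathcal E_\ell(f)\ge\gamma_\ell\sigma_\ell^2$, identity (2), and Lemma II.1:
$$\begin{aligned}
\mathcal E_\alpha(f)-\Gamma\operatorname{Var}_\alpha(f)
&\ge\alpha p^2\sigma_1^2+(1-\alpha)q^2\sigma_2^2-\Gamma\alpha(1-\alpha)\big(2c\sigma_1\sigma_2-\sigma_1^2-\sigma_2^2\big)\\
&=\big(\alpha p\sigma_1-(1-\alpha)q\sigma_2\big)^2+\alpha(1-\alpha)\big(\sqrt{\gamma_1}\sigma_1-\sqrt{\gamma_2}\sigma_2\big)^2 .
\end{aligned}\tag{7}$$
This is nonnegative, as required.

*Many layers.* Fix $\alpha$ and $f$, and subtract a constant so that $\pi_\alpha(f)=0$. Every vertex $\beta$ of the polytope $\{\beta\in\Delta_m:\pi_\beta(f)=0\}$ has at most two nonzero coordinates. The two-layer case gives $\mathcal E_\beta(f)\ge\Gamma\pi_\beta(f^2)$ at each vertex. By linearity, the same holds at $\alpha$. The second condition in (1) is again linear.

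*Equality.* On two states, take
$$\pi_1=\frac{(u,1)^T}{1+u},\qquad \pi_2=\frac{(\kappa u,1)^T}{1+\kappa u},\qquad W_\ell=(1-\gamma_\ell)\operatorname{diag}\pi_\ell+\gamma_\ell\pi_\ell\pi_\ell^T, \tag{8}$$
with $u>0$, $\gamma_1=1-a$ and $\gamma_2=1-b$. The mismatch is $\kappa$ and the SLEMs are $a,b$. If the last term of (4) vanishes, equality holds at $\alpha=1$.

Otherwise $p,q>0$. For $f=(1,0)^T$ we have $\mathcal E_\ell(f)=\gamma_\ell\sigma_\ell^2$ and
$$\sigma_1^2+\sigma_2^2+\delta^2=\frac{(1+\kappa)u}{(1+u)(1+\kappa u)}=2c\sigma_1\sigma_2, \tag{9}$$
so (7) is an equality. As $u$ varies, the ratio
$$\frac{\sigma_1}{\sigma_2}=\frac{1+\kappa u}{\sqrt\kappa\,(1+u)}$$
takes every value in $(\kappa^{-1/2},\kappa^{1/2})$. Since $1\le\sqrt{\gamma_2/\gamma_1}<c<\sqrt\kappa$, we can choose $u$ to make the second square in (7) vanish. The first vanishes at $\alpha=q\sigma_2/(p\sigma_1+q\sigma_2)\in(0,1)$.

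In both cases, an $s$-fold lift with $1/(s-1)\le b$ removes the loops and preserves the three SLEMs. $\blacksquare$

### C. Proof of Proposition IV.1

*The bound.* Let $\gamma=g(\alpha^*)$, and suppose that $g(\beta)>c^2\gamma$. Define
$$R_\alpha(f)=\pi_\alpha\big((f-\pi_{\alpha^*}(f))^2\big).$$
This is linear in $\alpha$ and at least $\operatorname{Var}_\alpha(f)$, with equality at $\alpha^*$. Thus $\mathcal E_{\alpha^*}(f)\ge\gamma R_{\alpha^*}(f)$. For nonconstant $f$, Lemma II.1 gives
$$\mathcal E_\beta(f)>c^2\gamma\operatorname{Var}_\beta(f)\ge\gamma R_\beta(f).$$
Hence, for $\alpha=(1-t)\alpha^*+t\beta$ with $0<t\le1$,
$$\mathcal E_\alpha(f)>\gamma R_\alpha(f)\ge\gamma\operatorname{Var}_\alpha(f).$$
Linearity also gives $\mathcal F_\alpha(f)>\gamma\pi_\alpha(f^2)$ for $f\ne0$. So $g(\alpha)>\gamma$ for all these $\alpha$, contradicting local maximality.

*Sharpness.* Fix $1<\theta<c^2$. Use (8) with $\gamma_2=\theta\gamma_1<1$, and choose $u$ so that $\sigma_1^2=\theta\sigma_2^2$ for $f=(1,0)^T$. The merged two-state chain has gap $\gamma_1h(\alpha)$, where
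$$h(\alpha)=\frac{\sigma_1^2}{\operatorname{Var}_\alpha(f)},\qquad h(0)=\theta,\qquad h(1)=1.$$
By (2) and (9), the derivative of $\operatorname{Var}_\alpha(f)$ at $\alpha=1$ is $2\sigma_1(\sigma_1-c\sigma_2)<0$. So $h$ is strictly increasing on some interval $[x,1]$ with $0<x<1$. Fix $y\in(x,1)$. These choices do not depend on $\gamma_1$.

Let $\Pi$ be the adjacency matrix of a perfect matching on four points, and let $0<\eta<1$. Consider the primitive loopless layers
$$\tfrac14W_1\otimes\big((1-\eta)\Pi+\eta P_4\big),\qquad \tfrac14W_2\otimes P_4 .$$
They have mismatch $\kappa$. Their merged matrix has two complementary invariant subspaces.

On vectors constant on each group of four, it acts as the two-state chain. On vectors with zero sum in each group, the Rayleigh quotients of the layers have modulus at most $1$ and $1/3$, respectively. Since $\pi_\alpha\le\kappa\pi_2$ entrywise, the merged eigenvalues there have modulus at most $1-2(1-\alpha)/(3\kappa)$. Therefore
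$$\min\Big\{\gamma_1h(\alpha),\ \frac{2(1-\alpha)}{3\kappa}\Big\}\le g(\alpha)\le\gamma_1h(\alpha).$$

Choose $\gamma_1$ so small that these bounds coincide at $\alpha=0$ and $\alpha=y$. The first layer has the eigenvalue $1-4\eta/3$, so $g(1)<g(y)$ for small $\eta$. Also $g(x)\le\gamma_1h(x)<g(y)$. The maximum of $g$ on $[x,1]$ is therefore attained at an interior point $\alpha^*$. It satisfies $g(\alpha^*)\le\gamma_1$, while $g(0)=\theta\gamma_1$. Letting $\theta\to c^2$ proves sharpness. $\blacksquare$

### D. Proof of Proposition IV.2

*(i)* With $\gamma=1-\rho$, the conditions (1) read
$$W_\alpha-\rho\operatorname{diag}\pi_\alpha-\gamma\pi_\alpha\pi_\alpha^T\preceq0,\qquad -W_\alpha-\rho\operatorname{diag}\pi_\alpha\preceq0 .$$
Use these as the two diagonal blocks of $H$, with $v_\ell=(\sqrt\gamma\,\pi_\ell,0)$. For aligned layers, $v_\alpha v_\alpha^T$ is constant and can be absorbed into the $Q_\ell$.

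*(ii)* Let $k=n+1$, and let the columns of the $k\times n$ matrix $E$ be a basis of $\mathbf 1^\perp$. Write $\Sigma(\pi)=\operatorname{diag}\pi-\pi\pi^T$ for the matrix of the variance form. On $k$ states, define
$$\pi_\ell=\frac{\mathbf 1}{k}+\varepsilon Ev_\ell,\qquad L_\ell=\frac14\Big[\Sigma(\pi_\ell)+\varepsilon^2E\big(v_\ell v_\ell^T-Q_\ell\big)E^T\Big],\qquad W_\ell=\operatorname{diag}\pi_\ell-L_\ell .$$
Each $W_\ell$ is symmetric, and its row sums are $\pi_\ell$ because $L_\ell\mathbf 1=0$. At $\varepsilon=0$ it equals $\frac3{4k}I+\frac1{4k^2}\mathbf 1\mathbf 1^T$. For small $\varepsilon$, all its entries are therefore positive and the mismatch is at most $\kappa$. The layers are aligned if all $v_\ell=0$.

The identity
$$\Sigma(\pi_\alpha)=\sum_\ell\alpha_\ell\Sigma(\pi_\ell)+\varepsilon^2E\Big(\sum_\ell\alpha_\ell v_\ell v_\ell^T-v_\alpha v_\alpha^T\Big)E^T$$
gives $\sum_\ell\alpha_\ell L_\ell=\frac14\big[\Sigma(\pi_\alpha)-\varepsilon^2EH(\alpha)E^T\big]$. Consequently,
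$$\lambda_2(C_\alpha)=\frac34+\frac{\varepsilon^2}4\max_{0\ne f\perp\mathbf 1}\frac{(E^Tf)^TH(\alpha)(E^Tf)}{\operatorname{Var}_\alpha(f)}. \tag{10}$$
The smallest eigenvalue is given by the same formula with a minimum. For small $\varepsilon$, all eigenvalues thus exceed $1/2$, uniformly in $\alpha$. The $3$-fold lift then has primitive loopless layers, and its merged SLEM equals (10).

Since $E^T$ maps $\mathbf 1^\perp$ bijectively onto $\mathbb R^n$, the maximum in (10) has the sign of $\Lambda(\alpha)$. If $E$ has orthonormal columns, then $\operatorname{Var}_\alpha(f)=(1/k+O(\varepsilon))\|E^Tf\|^2$ uniformly on $\mathbf 1^\perp$, which proves (6). $\blacksquare$

### E. Proof of Proposition IV.3

Suppose that $\{g\ge\gamma\}$ has at least three components. Then there are points $x_1<\dots<x_5$ with $g\ge\gamma$ at $x_1,x_3,x_5$ and $g<\gamma$ at $x_2,x_4$. Decrease $\gamma$ slightly so that all five inequalities are strict. By continuity, we may also assume that $J=[x_1,x_5]\subset(0,1)$.

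The second condition in (1) holds at both ends of $J$, hence throughout $J$. So the first condition fails at $x_2$ and $x_4$.

On $\mathbf 1^\perp$, consider the quadratic forms
$$B_\alpha=\mathcal E_\alpha-\gamma\big(\alpha\sigma_1^2+(1-\alpha)\sigma_2^2\big).$$
They are affine in $\alpha$, and by (2),
$$\mathcal E_\alpha-\gamma\operatorname{Var}_\alpha=B_\alpha-\gamma\alpha(1-\alpha)\delta^2 .$$
Thus $B_{x_1}$ and $B_{x_5}$ are positive definite. Diagonalize them simultaneously. In the resulting coordinates,
$$B_\alpha=\sum_ip_i(\alpha)y_i^2,\qquad \delta=\sum_i\delta_iy_i,$$
where each $p_i$ is affine and positive on $J$. By Cauchy–Schwarz, $\max\delta^2/B_\alpha=\sum_i\delta_i^2/p_i(\alpha)$. It follows that
$$\Psi(\alpha)=\gamma\sum_i\delta_i^2\,\frac{\alpha^2(1-\alpha)^2}{p_i(\alpha)}-\alpha(1-\alpha)$$
has the signs $-,+,-,+,-$ at $x_1,\dots,x_5$.

We claim that $\Psi^{(4)}\ge0$ on $J$. If $p_i$ is constant, the $i$th fraction has fourth derivative $24/p_i>0$. Otherwise, let $z$ be the root of $p_i$. Polynomial division writes the fraction as a cubic plus $z^2(1-z)^2/p_i(\alpha)$. Its fourth derivative is
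$$\frac{24\,z^2(1-z)^2\,(p_i')^4}{p_i(\alpha)^5}\ge0 .$$

The mean value theorem for divided differences now gives
$$\sum_{j=1}^5\frac{\Psi(x_j)}{\prod_{i\ne j}(x_j-x_i)}\ge0 .$$
The denominators have the signs $+,-,+,-,+$, so every term is negative. This is a contradiction.

For the last assertion, the fast set at the level $\max\{\rho_2(A_1),\rho_2(A_2)\}$ contains both $0$ and $1$. Its complement is therefore an interval. $\blacksquare$

### F. Proof of Proposition IV.4

We choose the points $x_j,y_j$ and affine functions $\varphi_j$ inductively. Put $y_0=0$ and
$$S_j(x)=\frac1{1-x}-\sum_{i\le j}\varphi_i(x)^2 .$$
Since $S_{j-1}(x)\to\infty$ as $x\to1^-$, there is $x_j\in(y_{j-1},1)$ with $S_{j-1}(x_j)>0$. Pick any $y_j\in(x_j,1)$. Set $\varphi_j(x)=K_j(x-x_j)$, with $K_j$ so large that $S_j(y_j)<0$. As $\varphi_j(x_j)=0$, we have
$$S_j(x_j)>0>S_j(y_j),\qquad j=1,\dots,r. \tag{11}$$

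For small $t>0$, put $\eta_j=t^{2(r-j)+2}$ and $\xi_j=t^{2(r-j)+1}$. Define a symmetric matrix $H(x)$, indexed by $0,\dots,r+1$, by
$$H_{00}=-\sum_{j=1}^r\varphi_j(x)^2,\qquad H_{0j}=\sqrt{\eta_j}\,\varphi_j(x),\qquad H_{jj}=-\eta_j\qquad(1\le j\le r),$$
$$H_{0,r+1}=1,\qquad H_{r+1,r+1}=x-1,$$
with all other entries above the diagonal equal to zero. Its only nonaffine term is $-x^2\sum_jK_j^2$ in the entry $H_{00}$. So $H$ has the form (5), with $m=2$, $\alpha=x$ and $n=r+2$.

For $\xi>0$ and $x\in[0,1]$, deleting row and column $0$ from $H(x)-\xi I$ leaves a negative definite diagonal matrix. Hence $\Lambda(x)-\xi$ has the sign of the Schur complement
$$S(x,\xi)=\frac1{1-x+\xi}-\xi-\sum_{i=1}^r\frac{\xi}{\xi+\eta_i}\,\varphi_i(x)^2 .$$
As $t\to0$, the ratio $\xi_j/(\xi_j+\eta_i)$ tends to $1$ for $i\le j$ and to $0$ for $i>j$. Thus $S(x,\xi_j)\to S_j(x)$ for each $x<1$, while $S(1,\xi_r)\to\infty$.

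Fix a sufficiently small $t$. By (11), $\Lambda(y_j)<\xi_j<\Lambda(x_j)$ for all $j$, and $\xi_r<\Lambda(1)$. Since $\xi_1<\dots<\xi_r$, setting $x_{r+1}=1$ gives
$$\Lambda(y_j)<\min\{\Lambda(x_j),\Lambda(x_{j+1})\},\qquad j=1,\dots,r .$$
Now apply Proposition IV.2(ii). By (6), these finitely many strict inequalities hold for $\rho_2(C_\alpha)$ once $\varepsilon$ is small. The number of agents is $3(n+1)=3r+9$. $\blacksquare$

### G. Proof of Proposition IV.5

Each matrix $H$ below has a $1\times1$ zero block, so $\Lambda\ge0$. The layers from Proposition IV.2(ii) then satisfy $\rho_2(C_\alpha)\ge3/4$, with equality exactly when $H(\alpha)\preceq0$.

*(i)* The coordinates $(x,y)=(\alpha_2+\alpha_3,\alpha_3)$ identify $\Delta_3$ with the triangle $0\le y\le x\le1$. The functions
$$h_j(x)=x^2-\Big(x-\frac{j-1}r\Big)\Big(x-\frac jr\Big),\qquad j=1,\dots,r,$$
are affine. Hence
$$H=\operatorname{diag}\big(0,\ y-x^2,\ h_1(x)-y,\ \dots,\ h_r(x)-y\big)$$
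has the form (5), with $n=r+2$. It is negative semidefinite exactly when $\max_jh_j(x)\le y\le x^2$. This holds precisely at the $r+1$ points $(j/r,\,j^2/r^2)$, $0\le j\le r$.

*Encoding quadratic systems.* Let $Z$ be the set of common zeros of finitely many polynomials $q_j$ of degree at most two in a box $\prod_i[l_i,u_i]\subseteq[0,2]^d$. Introduce a symmetric $d\times d$ matrix $X$. Let $\tilde q_j(x,X)$ be the affine function obtained from $q_j$ by replacing each monomial $x_ix_{i'}$ with $X_{ii'}$.

The pairs $(x,X)$ form a space of dimension $D=d(d+3)/2$. With $m=D+1$, identify $\Delta_m$ affinely with the simplex whose vertices are $0$ and $4De_1,\dots,4De_D$. This simplex contains $[0,4]^D$. Let $H$ be block diagonal, with the blocks
$$X-xx^T,\qquad-\begin{pmatrix}1&x^T\\x&X\end{pmatrix},\qquad\pm\tilde q_j(x,X),\qquad l_i-x_i,\qquad x_i-u_i,\qquad0 .$$
It has the form (5), with $v_\alpha=(x,0)$. By a Schur complement, the first two blocks are both negative semidefinite exactly when $X=xx^T$. Therefore
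$$\{H\preceq0\}=\{(x,xx^T):x\in Z\}, \tag{12}$$
which is homeomorphic to $Z$.

*(ii)* Every compact semialgebraic set is homeomorphic to a finite simplicial complex [9, Thm. 9.2.1]. After a barycentric subdivision, a set of vertices spans a face exactly when its members are pairwise adjacent. If there are $d$ vertices, the complex is then homeomorphic to
$$\Big\{x\in[0,1]^d:\ \sum_ix_i=1,\quad x_ix_j=0\ \text{ for all distinct nonadjacent }i,j\Big\}.$$
Apply (12) to this set.

*(iii)* The problem lies in $\exists\mathbb R$. Indeed, (1) says that two matrices with entries polynomial in $\alpha$ are positive semidefinite, that is, each equals $YY^T$ for some real matrix $Y$.

For the reductions, carry out Appendix D with the columns of $E$ equal to $e_i-e_k$, $1\le i\le n$. Suppose that the entries of the $Q_\ell$ and $v_\ell$ are rational and bounded in modulus by an integer $T\ge1$. Every perturbation in that construction is at most $\varepsilon$ times a fixed polynomial in $n$ and $T$. We may therefore take $\varepsilon=(2nT)^{-K_0}$, for an integer $K_0$ depending only on $\kappa$. The layers are then rational and computable in polynomial time.

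It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$; see [10]. By (12), such a system is solvable exactly when $\min_\alpha\rho_2(C_\alpha)\le3/4$. This proves completeness.

For the approximation claim, we use the NP-complete problem of deciding whether a system of equations $x_i+x_j+x_h=1$ has a solution in $\{0,1\}^d$ [11]. Encode it as above in the box $[0,1]^d$, adding the equations $x_i^2=x_i$. If it has a solution, the minimum SLEM is $3/4$.

Conversely, suppose that $\Lambda(\alpha)\le\theta:=1/14$ for some $\alpha$. Every diagonal entry of $H(\alpha)$ is then at most $\theta$. In particular,
$$x_i-x_i^2=(x_i-X_{ii})+(X_{ii}-x_i^2)\le2\theta,\qquad-\theta\le x_i\le1+\theta .$$
So each $x_i$ is within $4\theta$ of $\{0,1\}$. After rounding, each equation has an integer error of modulus at most $13\theta<1$, and hence holds exactly.

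An unsolvable instance thus has $\Lambda(\alpha)>1/14$ for all $\alpha$. For our choice of $E$,
$$\operatorname{Var}_\alpha(f)\le\max_i(f_i-f_k)^2\le\|E^Tf\|^2 .$$
By (10), the minimum SLEM is then at least $3/4+\varepsilon^2/56$. Here $T$ is polynomial in $N$, so $\varepsilon^2/56>2N^{-K}$ for a constant $K=K(\kappa)$. An additive error of $N^{-K}$ therefore distinguishes the two cases. $\blacksquare$
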